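# Entropy-Transport Approximation of Unbalanced Dynamic Optimal Transport: the Optimal Factor Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced dynamic optimal transport (UDOT) encodes priors on cell proliferation and death through a growth penalty. For the quadratic penalty, UDOT equals a static entropy-transport (ET) problem, to which Sinkhorn scaling applies. The recent solver SUDO allows other penalties but gives up this reduction. We determine how much of the reduction survives, for finitely supported snapshots and superlinear convex penalties. For every such penalty, we construct an ET model whose value is within a factor 2 of UDOT in all dimensions and at all distances. For one explicit smooth, uniformly convex penalty, no ET model attains a smaller factor. We then consider penalties whose conjugate is $C^2$ with positive second derivative. Unless such a penalty is quadratic, every ET model has worst-case error $\Omega(\varepsilon^4)$ per unit mass on data of small diameter $\varepsilon$. Under uniform convexity, an explicit model attains $O(\varepsilon^4)$. Each of these non-quadratic penalties also admits a planar configuration whose optimal lineages swap when only the masses change, which no scaling of a fixed kernel can reproduce.

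## 1 Introduction

Time-resolved single-cell experiments record populations without recording which cell descends from which. UDOT fills this gap by selecting the cheapest evolution between two snapshots. Motion is charged by kinetic energy, and a growth rate $g$ is charged by a penalty $\Psi(g)$.

Simulation-free solvers first couple the snapshots and then regress on conditional paths. For $\Psi(g)=\delta^2g^2$, the Wasserstein–Fisher–Rao (WFR) case, the coupling step is an ET problem: a linear transport cost plus a divergence on each marginal (Liero et al., 2018; Chizat et al., 2018a). WFR-FM relies on this identity (Peng et al., 2026). SUDO (Ying et al., 2026) covers general convex penalties by learning a cost between Diracs and running projected gradient descent over semi-couplings. In its largest scalability experiment, it takes about seven times as long as WFR-FM.

It is therefore natural to ask whether a well-chosen ground cost and pair of divergences could restore the ET reduction for general $\Psi$, at least approximately. We answer with matching upper and lower bounds. Throughout, snapshots are finitely supported and penalties are convex and superlinear.

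- We construct, for every penalty, an ET model with $\mathrm{ET}\le\mathrm{UDOT}\le2\,\mathrm{ET}$. This needs neither the uniform convexity nor the diameter bound used in the analysis of SUDO.
- We prove that the factor 2 cannot be lowered for $\Psi(g)=e^{g^2+g^4}-1$, whatever the ground cost and divergences.
- Among regular penalties (Section 3), we show that only quadratics have an exact ET form. All others have error $\Omega(\varepsilon^4)$ at small diameter $\varepsilon$, and this order is attained under uniform convexity.
- For every regular non-quadratic penalty, we give two planar data sets on the same points such that any fixed Sinkhorn kernel identifies the lineages of one of them no better than chance.

## 2 Related works

### 2.1 Static Forms of Unbalanced Transport

Chizat et al. (2018a) express a broad class of dynamic problems through semi-couplings, and Savaré and Sodini (2024) develop the corresponding relaxation theory. Exact ET forms are known for WFR and for the penalty $|g|$, which gives partial transport. Schmitzer and Wirth (2019) treat general growth costs when the transport cost is proportional to distance. A flow of dual variables, which we also use, appears in their work.

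The review of Ying, Zhang and Zhou (2027) remarks that general penalties usually lack an ET representation. We know of no earlier classification of the exceptions, and of no approximation bounds.

### 2.2 Ideas from Other Areas

The harmonic-mean form of the travelling Dirac cost comes from Ying et al. (2026, Appendix A.4). Our control formula (14) is an instance of Herglotz's variational principle. The function $Y$ in Appendix A.4 is the area of a causal diamond for the Lorentzian metric $2\,dt\,d\phi+2H(\phi)\,dt^2$. Expansions and comparisons of diamond volumes were studied by Gibbons and Solodukhin (2007) and Berthiere et al. (2015).

The conserved quantity in Appendix A.5 was suggested by the Bäcklund transformation of the KdV equation (Wahlquist and Estabrook, 1973). The step counting in Appendix A.6 is in the spirit of conjoint measurement (Luce and Tukey, 1964). Non-additive dual constraints also arise in matching with imperfectly transferable utility (Galichon et al., 2019). Our proofs use no theorem from these other areas.

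## 3 Preliminaries

**Growth penalties.** A *penalty* is a convex, lower semicontinuous (lsc), superlinear function $\Psi:\mathbb R\to[0,\infty]$ that vanishes at some $g_0$. Its conjugate
$$H(\phi)=\sup_g\{g\phi-\tfrac12\Psi(g)\}$$
is finite and convex, with $H(0)=0$ and $H(\phi)\ge g_0\phi$.

We call $\Psi$ *regular* if $H\in C^2$ and $H''>0$. In that case $H''=2/\Psi''$ at conjugate points. The only-growth, only-death and no-preference penalties, which SUDO takes from Baradat and Lavenant (2021), are regular. Their conjugates are $e^\phi-1$, $e^{-\phi}-1$ and $\cosh\phi-1$. We call $\Psi$ *quadratic* if $\Psi(g)=\delta^2(g-g_0)^2$.

**UDOT.** Snapshots are measures $\mu_0=\sum_i m_i\delta_{x_i}$ and $\mu_1=\sum_j n_j\delta_{y_j}$ on $\mathbb R^D$ with finitely many positive weights. We set
$$\mathrm{UDOT}(\mu_0,\mu_1)=\inf\Big\{\frac12\int_0^1\!\!\int\big(\|u\|^2+\Psi(g)\big)\,d\rho_t\,dt:\ \partial_t\rho+\nabla\!\cdot(\rho u)=\rho g,\ \rho_0=\mu_0,\ \rho_1=\mu_1\Big\}.$$
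The infimum is over measure-valued flows in a compact convex set containing the data.

**Travelling Diracs.** A *mass path* is an absolutely continuous $l:[0,1]\to(0,\infty)$ with finite growth cost $A(l)$. We write $l_0,l_1$ for its endpoint values and $\theta(l)$ for its harmonic mean:
$$A(l)=\frac12\int_0^1 l\,\Psi(\dot l/l)\,dt,\qquad \theta(l)=\Big(\int_0^1\frac{dt}{l}\Big)^{-1}.$$
By Cauchy–Schwarz, the cheapest way to carry $l$ over a distance $d$ costs $A(l)+\theta(l)\xi$, where $\xi=d^2/2$. Define
$$X(a,b)=\sup_l\frac{b\,l_1-a\,l_0-A(l)}{\theta(l)},\qquad S_\xi=\{(a,b):X(a,b)\le\xi\}.\tag{1}$$
The function $X$ is convex, lsc, nonincreasing in $a$ and nondecreasing in $b$, and $X(0,0)=0$.

**Proposition 3.1.** *Let $\xi_{ij}=\|x_i-y_j\|^2/2$. For every penalty and all nonnegative weights,*
$$\mathrm{UDOT}(\mu_0,\mu_1)=\sup\Big\{\sum_j n_jb_j-\sum_i m_ia_i:\ (a_i,b_j)\in S_{\xi_{ij}}\ \text{for all }i,j\Big\}.\tag{2}$$

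This is the duality of Chizat et al. (2018a). Their hypotheses exclude the only-growth penalty, so Appendix A.1 supplies a proof.

**Entropy-transport.** An *ET model* consists of an arbitrary ground cost $c:\mathbb R^D\times\mathbb R^D\to[0,\infty]$ and two convex lsc functions $F_0,F_1:[0,\infty)\to[0,\infty]$. Each $F_k$ is finite somewhere in $(0,\infty)$ and tends to $\infty$ at $\infty$. The value of the model is
$$\mathrm{ET}(\mu_0,\mu_1)=\inf_{\gamma\ge0}\ \sum_{ij}c(x_i,y_j)\gamma_{ij}+\sum_i m_iF_0\Big(\frac{\sum_j\gamma_{ij}}{m_i}\Big)+\sum_j n_jF_1\Big(\frac{\sum_i\gamma_{ij}}{n_j}\Big).$$
After entropic regularization, these are the problems addressed by generalized Sinkhorn scaling (Chizat et al., 2018b).

Put
$$R_k(r)=\sup_{s>0}\frac{r-F_k(s)}{s},\qquad W(a,b)=R_0(-a)+R_1(b).$$
Each $R_k$ is convex, lsc and nondecreasing, and $R_k(0)\le0$. We use the finite case of the duality theorem of Liero et al. (2018):
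$$\mathrm{ET}(\mu_0,\mu_1)=\sup\Big\{\sum_j n_jb_j-\sum_i m_ia_i:\ W(a_i,b_j)\text{ is finite and }\le c(x_i,y_j)\Big\}.\tag{3}$$
It follows by writing $F_k(s)=\sup\{r-sR_k(r):R_k(r)<\infty\}$ and applying the minimax theorem.

## 4 The Optimal Approximation Factor

A travelling Dirac ties both endpoint masses to one path. We relax this by letting each endpoint choose its own path, subject to a common harmonic mean. For $k=0,1$, let $F_k$ be the lsc convex envelope of
$$s\longmapsto\tfrac12\inf\{A(l):\ l_k=1,\ \theta(l)=s\}.\tag{4}$$

**Theorem 4.1.** *For every penalty, the ET model with entropies (4) and cost $c(x,y)=\|x-y\|^2/2$ satisfies*
$$\mathrm{ET}(\mu_0,\mu_1)\le\mathrm{UDOT}(\mu_0,\mu_1)\le2\,\mathrm{ET}(\mu_0,\mu_1)$$
*for all snapshots in every dimension.*

The proof, in Appendix A.2, splices two paths with equal harmonic means into at most two travelling Diracs. No other choice of model improves the constant.

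**Theorem 4.2.** *Let $\Psi(g)=e^{g^2+g^4}-1$, $D\ge1$ and $\lambda<2$. No ET model satisfies $\mathrm{ET}\le\mathrm{UDOT}\le\lambda\,\mathrm{ET}$ on all pairs of weighted Diracs in $\mathbb R^D$.*

Appendix A.3 contains the proof. This penalty is even and analytic, with $\Psi''\ge2$. At large distances it acts like a hard bound on $|g|$. The resulting dual constraint behaves like a maximum in one quadrant and like a linear function in another. A separable function $W$ cannot follow both within a factor below 2.

## 5 Short Distances and the Rigidity of WFR

SUDO is analysed for data whose diameter is small relative to the penalty, and better approximations exist in that regime. In this section $\Psi$ is regular.

### 5.1 Two-sided Bounds

Let $\Phi_t$ be the flow of $\dot\phi=-H(\phi)$. Let $I_0$ and $I_1$ be the open intervals on which $\Phi_1$ and $\Phi_{-1}$ are defined. Set
$$U(a)=\int_0^1\Phi_t(a)\,dt,\qquad V(b)=\int_0^1\Phi_{-t}(b)\,dt,$$
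so that $U=V\circ\Phi_1$. For $k\ge0$, let $\mathrm{ET}_k$ be the model
$$F_0(s)=\sup_{a\in I_0}\{sU(a)-a\},\quad F_1(s)=\sup_{b\in I_1}\{b-sV(b)\},\quad c_k(d)=-\frac4k\log\cos\frac{\sqrt k\,d}2.\tag{5}$$
Here $d=\|x-y\|$, $c_0(d)=d^2/2$, and $c_k(d)=\infty$ when $\sqrt k\,d\ge\pi$.

**Theorem 5.1.** *Let $\Psi$ be regular, $k_-=\inf H''$ and $k_+=\sup H''$. Then $\mathrm{ET}_{k_-}\le\mathrm{UDOT}$. If $k_+<\infty$, then also $\mathrm{UDOT}\le\mathrm{ET}_{k_+}$. If in addition all $\|x_i-y_j\|\le\varepsilon<\pi/\sqrt{k_+}$, then*
$$\mathrm{UDOT}\le\mathrm{ET}_{k_-}+\big(c_{k_+}(\varepsilon)-c_{k_-}(\varepsilon)\big)\big(|\mu_0|+|\mu_1|\big),\tag{6}$$
*where $|\mu|$ denotes total mass.*

See Appendix A.4 for the proof. The coefficient in (6) is $(k_+-k_-)\varepsilon^4/48+O(\varepsilon^6)$. For WFR, the two bounds coincide and (5) is the known Kullback–Leibler formula. With $\kappa=\inf\Psi''$, the radius $\pi/\sqrt{k_+}$ equals the convexity radius $\pi\sqrt{\kappa/2}$ of Ying et al. (2026, Theorem 4.3).

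### 5.2 A Matching Lower Bound

For $a\in I_0$, let $h(a,\xi)=\sup\{b:(a,b)\in S_\xi\}$ and
$$K(a)=6\int_0^1s(1-s)\,H''\big((1-s)a+s\,\Phi_1(a)\big)\,ds.$$

**Proposition 5.2.** *Let $\Psi$ be regular. As $\xi\to0$, locally uniformly in $a\in I_0$,*
$$V(h(a,\xi))-U(a)=\xi+\tfrac1{12}K(a)\,\xi^2+o(\xi^2).\tag{7}$$
*Moreover, $K$ is constant if and only if $\Psi$ is quadratic.*

The second claim needs an argument because $K$ is a moving average, which could in principle hide oscillations of $H''$. Appendix A.5 excludes this by a conservation law.

Let $\mathrm{err}_\Psi(\varepsilon)$ be the infimum of those $\eta$ for which some ET model satisfies
$$|\mathrm{ET}-\mathrm{UDOT}|\le\eta\,(|\mu_0|+|\mu_1|)\quad\text{whenever all }\|x_i-y_j\|\le\varepsilon.\tag{8}$$
The model may depend on $\varepsilon$, and infinite values must agree.

**Theorem 5.3.** *If $\Psi$ is regular and not quadratic, then $\liminf_{\varepsilon\to0}\mathrm{err}_\Psi(\varepsilon)/\varepsilon^4>0$. This remains true if (8) is required only for pairs of Diracs.*

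Appendix A.6 gives the proof. Combined with Theorem 5.1, it shows that a regular penalty has an exact ET form if and only if it is quadratic. It also gives $\mathrm{err}_\Psi(\varepsilon)=\Theta(\varepsilon^4)$ for every other regular, uniformly convex penalty.

### 5.3 Lineages Depend on the Masses

A small error in value can hide a large error in the coupling. A *semi-coupling* is a pair of nonnegative matrices $(\gamma^0,\gamma^1)$, where $\gamma^0$ has row sums $m_i$ and $\gamma^1$ has column sums $n_j$. Its cost is $\sum_{ij}\mathrm{UDOT}(\gamma^0_{ij}\delta_{x_i},\gamma^1_{ij}\delta_{y_j})$.

**Theorem 5.4.** *Let $\Psi$ be regular and not quadratic. There are points $x_1,x_2,y_1,y_2\in\mathbb R^2$, in a set of arbitrarily small diameter, and two choices of positive masses with the following property. For the first choice, the unique optimal semi-coupling sends $x_1\to y_1$ and $x_2\to y_2$. For the second, it sends $x_1\to y_2$ and $x_2\to y_1$.*

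The construction is in Appendix A.7. Sinkhorn scaling returns a matrix $\gamma_{ij}=s_i\mathcal K_{ij}t_j$, where the kernel $\mathcal K$ depends only on the points. Normalize its rows, assumed nonzero, to transition probabilities $P_{ij}$. Then $P_{11}+P_{22}-1=\det P$ is either zero or of the sign of $\det\mathcal K$, whatever the masses. On one of the two data sets, the probability of the correct descendant, averaged over the two sources, is therefore at most $1/2$.

## 6 Conclusion

For superlinear convex penalties, the best universal factor in an ET approximation of UDOT is exactly 2. For regular, uniformly convex penalties, the best error at small diameter is of order $\varepsilon^4$ unless the penalty is quadratic. For regular non-quadratic penalties, the semi-coupling stage of SUDO thus has no exact ET replacement, although its value can be bracketed by ET problems.

Our upper bounds concern optimal values, and we have not tested the models numerically. The lower bounds are worst-case statements: Theorem 4.2 uses large distances, and Theorem 5.4 uses nearly tied matchings. For the only-growth penalty we prove the factor-2 upper bound and the $\Omega(\varepsilon^4)$ lower bound, but its best factor and exact short-distance rate remain open.

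## A Proofs

Since $H$ is locally Lipschitz, $\Phi_t$, $I_0$ and $I_1$ make sense for every penalty. Because $H(\phi)\ge g_0\phi$, forward solutions can escape in finite time only to $-\infty$, and backward solutions only to $+\infty$.

Suppose $\dot\phi=p^2/2-H(\phi)$ with $p\in L^2$. Differentiating $l\phi$ and using Young's inequality gives, for every mass path,
$$l_1\phi(1)-l_0\phi(0)\le A(l)+\frac12\int_0^1 l\,p^2\,dt,\tag{9}$$
with equality when $\dot l/l\in\partial H(\phi)$. In particular, $X(a,\Phi_1(a))\le0$ for $a\in I_0$.

### A.1 Proof of Proposition 3.1

**Lemma A.1.** *If $X(a,b)<\infty$ and $0<\lambda<1$, then $\lambda a\in I_0$ and $\lambda b\in I_1$.*

*Proof.* Suppose $\lambda b\notin I_1$. Then $b>0$, and the backward orbit of $\lambda b$ passes through $b$ before escaping. Hence $\beta(t)=\Phi_{t-1}(b)\to\infty$ as $t\downarrow t_*$, for some $t_*>0$.

For $s>t_*$, take the mass path with $l(s)=1$ that has rate $g_0$ before $s$ and rate in $\partial H(\beta)$ afterwards. Equality in (9) on $[s,1]$ gives
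$$bl_1-al_0-A(l)=\beta(s)-ae^{-g_0s}.$$
This diverges as $s\downarrow t_*$, while $\theta(l)$ stays bounded because $t_*>0$. So $X(a,b)=\infty$. Time reversal gives the claim for $a$. ∎

**The inequality $\le$ in (2).** Fix the points. UDOT is a sublinear function of the nonnegative weights, because flows can be scaled and added.

It is also lsc. Along flows with bounded weights and action, the inequality $|g|\le C+\Psi(g)/2$ and Gronwall's lemma bound $|\rho_t|$. The measures $(\rho,\rho u,\rho g)$ therefore have a weak limit point. The action is a convex lsc functional of these measures, and superlinearity keeps the limiting flux and source absolutely continuous with respect to $\rho$.

UDOT is thus the supremum of its linear minorants $\sum n_jb_j-\sum m_ia_i$. Testing a minorant on single travelling Diracs gives $X(a_i,b_j)\le\xi_{ij}$.

**The inequality $\ge$.** Take feasible $(a_i),(b_j)$ and $\lambda\in(0,1)$. Define $a(x)=\lambda a_i$ on the ball $B(x_i,\epsilon)$ and $a(x)=M$ elsewhere. Define $b(y)=\lambda b_j$ on $B(y_j,\epsilon)$ and $b(y)=-M$ elsewhere. For large $M$ and all small $\epsilon$,
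$$X(a(x),b(y))\le\|x-y\|^2/2\quad\text{for all }x,y.$$
On pairs of balls, this follows from $X(\lambda a_i,\lambda b_j)\le\lambda\xi_{ij}$. In the other cases the left side is nonpositive, by Lemma A.1, (9) and monotonicity.

Given a flow of finite action, mollify $(\rho,\rho u,\rho g)$ in space at scale $\epsilon$. Then add the motionless, cost-free density $\epsilon e^{g_0t}$ on a large ball. By Jensen's inequality, the action does not increase.

The new velocity and growth fields lie in $L^1_tC^1_x$, and the velocity vanishes near the boundary. The new flow $\rho^\epsilon$ is therefore a superposition of weighted characteristics. Applying (1) to each characteristic bounds the action below by
$$\int b\,d\rho^\epsilon_1-\int a\,d\rho_0^\epsilon=\lambda\Big(\sum n_jb_j-\sum m_ia_i\Big)+O(\epsilon).$$
Let $\epsilon\to0$ and then $\lambda\to1$. ∎

### A.2 Proof of Theorem 4.1

Gronwall's lemma gives $\theta(l)\le C(l_k+A(l))$ for $k=0,1$, so the functions $F_k$ tend to infinity and define an ET model. Taking an lsc convex envelope does not change affine minorants, and hence does not change $R_k$. Therefore
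$$W(a,b)=\tfrac12X(2a,0)+\tfrac12X(0,2b).$$
By (2) and (3), it suffices to prove
$$X(a,b)\le W(a,b)\le\max\{X(2a,2b),0\}.\tag{10}$$
The first inequality is the convexity of $X$. The second rests on the following lemma.

**Lemma A.2.** *Let $v,w$ be mass paths with $\theta(v)=\theta(w)=1$. There is a family of one or two mass paths $l^\nu$ with*
$$\sum l^\nu_0=v_0,\qquad\sum l_1^\nu=w_1,\qquad\sum A(l^\nu)\le A(v)+A(w),\qquad\sum\theta(l^\nu)\le2.$$

*Proof.* The paths meet, since their harmonic means agree.

If $w_1\le v_1$, follow $v$ up to the last meeting time and $w$ afterwards. This single path lies below $v$, so its harmonic mean is at most 1. If $v_0\le w_0$, switch at the first meeting time instead. The resulting path lies below $w$.

In the remaining case, both $P=w_0/v_0$ and $Q=v_1/w_1$ are less than 1. Take
$$l^1=\frac{1-P}{1-PQ}\,v,\qquad l^2=\frac{1-Q}{1-PQ}\,w.$$
Their endpoint masses add up to $v_0$ and $w_1$. Both coefficients lie in $(0,1)$, and $A$ and $\theta$ are homogeneous of degree one. ∎

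For any such $v,w$, the lemma gives
$$\big(-2av_0-A(v)\big)+\big(2bw_1-A(w)\big)\le\sum_\nu\big(2bl^\nu_1-2al^\nu_0-A(l^\nu)\big)\le2\max\{X(2a,2b),0\}.$$
Taking suprema over $v$ and $w$ proves (10). ∎

### A.3 Proof of Theorem 4.2

**From values to sets.** Given an ET model, write $c(\xi)=c(0,\sqrt{2\xi}\,e_1)$. Let $T_\xi$ be the closure of $\{W<\infty,\ W\le c(\xi)\}$.

For Diracs of masses $m,n>0$ at these two points, UDOT and ET are the suprema of $nb-ma$ over $S_\xi$ and $T_\xi$. Both sets are closed, convex, and stable under raising $a$ or lowering $b$. Such a set is determined by these suprema as soon as one of them is finite. UDOT is finite at $(m,n)=(1,e^{g_0})$, and so is any model approximating it. Hence
$$\begin{aligned}\mathrm{UDOT}\le\mathrm{ET}\le\lambda\,\mathrm{UDOT}&\ \Longrightarrow\ S_\xi\subset T_\xi\subset\lambda S_\xi,\\ |\mathrm{ET}-\mathrm{UDOT}|\le\eta(m+n)&\ \Longrightarrow\ S_\xi+(\eta,-\eta)\subset T_\xi\subset S_\xi-(\eta,-\eta).\end{aligned}\tag{11}$$

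If $(a,b)\in T_\xi$, then $W(a,b)\le c(\xi)$, and $W(a',b')$ is finite for $a'>a$, $b'<b$. If $(a,b)\notin T_\xi$ and $W(a,b)$ is finite, then $W(a,b)>c(\xi)$.

**Lemma A.3.** *Let $\Psi(g)=e^{g^2+g^4}-1$. For all $N,\epsilon>0$ there are $\Lambda,M,E>0$ such that $\tilde X(a,b)=X(\Lambda a,\Lambda b)/(\Lambda M)$ satisfies, for $b,s\in[0,N]$,*
$$s-\epsilon\le\tilde X(-s,0)\le\tilde X(-s,s)\le s,\qquad s-\epsilon\le\tilde X(Eb,b+s)\le s.$$

*Proof.* Choose $\tau>0$ small and then $G$ large. Set
$$E=e^G,\qquad M=E/G,\qquad\Lambda=\Psi(G-\tau)/\tau.$$

For the lower bounds, test (1) with $l(t)=e^{-(G-\tau)(1-t)}$. Here $A(l)\le\tau\Lambda$, so
$$\tilde X(Eb,b+s)\ge\frac{s-(e^\tau-1)b-\tau}{M\theta(l)}.$$
Since $M\theta(l)\to e^\tau$ as $G\to\infty$, this is at least $s-\epsilon$. The reversed path handles $\tilde X(-s,0)$.

For the upper bounds, take any mass path and put $\omega=\int(|\dot l|-Gl)_+\,dt$. Convexity gives $\Psi(g)\ge\Psi'(G)(|g|-G)_+$. For large $G$ we have $\Psi'(G)/(2\Lambda)\ge e^{\tau G^3}\ge2NE$, and hence $A(l)/\Lambda\ge2NE\omega$.

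Put $\hat l_k=(l_k-E\omega)_+$. By Gronwall's lemma,
$$l(t)\ge\max\{\hat l_0e^{-Gt},\ \hat l_1e^{-G(1-t)}\}.$$
In particular, $\hat l_1\le El_0$. It follows that
$$s(l_0+l_1)-\frac{A(l)}\Lambda\le s(\hat l_0+\hat l_1),\qquad(b+s)l_1-Ebl_0-\frac{A(l)}\Lambda\le s\hat l_1.$$

It remains to show $P:=\hat l_0+\hat l_1\le M\theta(l)$, and we may assume $P>0$. If the two exponentials do not meet on $[0,1]$, raise the smaller one until they do. This increases $P$ and leaves their maximum unchanged. By homogeneity, assume they meet at height 1, so that $\hat l_0\hat l_1=E$. Integrating the reciprocal of their maximum gives
$$\frac P{\theta(l)}\le\frac{P(2-P/E)}G\le\frac EG=M.\qquad∎$$

**The contradiction.** Suppose a model with factor $\lambda\in[1,2)$ exists. After multiplying it by $\lambda$, the first line of (11) applies. Fix $q\in(\lambda,2)$ and an integer $k$ with $2^k>N:=\lceil4q^k\rceil$. Apply Lemma A.3 with $\epsilon<\min\{q/\lambda-1,\,1/2\}$. Put
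$$r_i(s)=R_i(\Lambda s)-R_i(0),\qquad\tilde c(s)=c(\Lambda Ms)-W(0,0)\ge0.$$

Since $\tilde X(-s,s)\le s$, both $r_i$ are finite on $(-\infty,N)$, and $r_0(s)+r_1(s)\le\tilde c(s)$ on $[0,N]$. For $1\le s\le N/2$, both $\tilde X(-qs/\lambda,0)$ and $\tilde X(0,qs/\lambda)$ exceed $s$. Therefore
$$\tilde c(s)<\min\{r_0(qs),r_1(qs)\},\qquad\text{and so}\qquad\tilde c(qs)>2\tilde c(s).\tag{12}$$
Taking $s=2/q$ and $s=2$ shows that $0<\tilde c(2)<\infty$.

For integers $0\le b\le N-2$, we have $\tilde X(Eb,b+2)\le2$ and $\tilde X(Eb/\lambda,(b+1)/\lambda)>0$. Hence
$$r_0(-Eb)+r_1(b+2)\le\tilde c(2),\qquad r_0(-Eb)+r_1(b+1)>\tilde c(0)\ge0.$$
Thus $r_1(2)\le\tilde c(2)$, and each further unit step raises $r_1$ by at most $\tilde c(2)$. Together with (12), this gives
$$2^k\tilde c(2)\le\tilde c(2q^k)<r_1(2q^{k+1})\le r_1(N)\le N\tilde c(2),\tag{13}$$
which contradicts $2^k>N$. ∎

### A.4 Proof of Theorem 5.1

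The formula $\Phi_t'(a)=\exp(-\int_0^tH'(\Phi_s(a))\,ds)$ shows that $U$ is increasing and concave, and that $V$ is increasing and convex. Both vanish at 0. So (5) is an ET model, and $W(a,b)=V(b)-U(a)$ on $I_0\times I_1$. Multiplying potentials by $\lambda\uparrow1$ and using Lemma A.1, we may restrict (2) and (3) to $I_0\times I_1$.

For $a\in I_0$ and $p\in L^2$, let $\phi^p$ solve $\dot\phi=p^2/2-H(\phi)$ with $\phi(0)=a$. It stays above $\alpha(t)=\Phi_t(a)$ and exists on $[0,1]$. The minimum of $\frac12\int lp^2$ subject to $\int p=\sqrt{2\xi}$ is $\theta(l)\xi$. So (9) and its equality case yield
$$h(a,\xi)=\inf\Big\{\phi^p(1):\int_0^1p\,dt=\sqrt{2\xi}\Big\}.\tag{14}$$

**A differential inequality.** Fix $b\in I_1$. If $b\le\alpha(1)$, then $(a,b)$ satisfies all the constraints being compared. So assume $b>\alpha(1)$, and let $\beta(t)=\Phi_{t-1}(b)$. For $\alpha(t)\le\phi\le\beta(t)$, define
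$$Y(t,\phi)=\int_0^t\big(\Phi_{s-t}(\phi)-\alpha(s)\big)\,ds,\qquad\Delta=\phi-\alpha(t),\qquad Z=\Delta\,Y_\phi,$$
where $Y_\phi=\partial Y/\partial\phi$. Note that $Y(1,b)=W(a,b)$.

Along a solution of $\dot\phi=-H(\phi)$, we have $\dot Y=\Delta$ and $\dot Y_\phi=1+H'(\phi)Y_\phi$. Hence
$$\dot Z=\Delta+Y_\phi\big[H(\alpha)-H(\phi)+H'(\phi)\Delta\big]=\dot Y\big(1+\tfrac12H''(\chi)Z\big)$$
for some $\chi\in[\alpha,\phi]$. Both $Y$ and $Z$ vanish at $t=0$, so
$$z_{k_-}(Y)\le Z\le z_{k_+}(Y),\qquad z_k(Y)=\frac2k\big(e^{kY/2}-1\big),\quad z_0(Y)=Y.\tag{15}$$
Direct differentiation gives $(c_k')^2=2z_k(c_k)$. Equivalently, $c_k^{-1}(Y)=\int_0^Y(2z_k)^{-1/2}$.

**Lower bound.** Suppose $X(a,b)>d^2/2$. By (14), some $p$ with $\int p=d$ has $\phi^p(1)<b$. Then $\alpha\le\phi^p<\beta$, and along $\phi^p$,
$$\dot Y=\Delta+\tfrac12Y_\phi\,p^2\ge|p|\sqrt{2Z}\ge|p|\sqrt{2z_{k_-}(Y)}.\tag{16}$$
On any initial interval where $Y=0$, we have $p=0$ almost everywhere. Integrating over the remaining interval gives $c_{k_-}(d)\le Y(1,\phi^p(1))<W(a,b)$. Every pair feasible for $\mathrm{ET}_{k_-}$ is therefore feasible for UDOT.

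**Upper bound.** Solve $\dot\phi=\Delta/Y_\phi-H(\phi)$ backwards from $\phi(1)=b$. The equation is locally Lipschitz for $t>0$, and $\alpha$ is a solution. Hence $\alpha<\phi\le\beta$ on $(0,1]$.

Put $p=\sqrt{2\Delta/Y_\phi}$. Since $\phi$ is bounded, $p\in L^2$, and $\phi$ extends to $t=0$ with $\phi(0)\ge a$. The first inequality in (16) is now an equality, so (15) gives $\int p\ge c_{k_+}^{-1}(W(a,b))$.

Equality in (9) gives $X(a,b)\ge\frac12(\int p)^2$. Thus $X(a,b)\le d^2/2$ implies $W(a,b)\le c_{k_+}(d)$, which proves $\mathrm{UDOT}\le\mathrm{ET}_{k_+}$.

**The estimate (6).** Let $\dot l/l=H'(\alpha)$. If $H(\alpha)\le0$, then $\log l$ is convex. If $H(\alpha)>0$, then $H'(\alpha)$ never vanishes and $l$ is monotone. In both cases $l\le\max\{l_0,l_1\}$. Wherever $W(a,b)\ge0$, we therefore have
$$U'(a)+V'(b)\ge U'(a)+V'(\Phi_1(a))=\frac{l_0+l_1}{\theta(l)}\ge1.$$
It follows that $W(a+\eta,b-\eta)\le\max\{W(a,b)-\eta,\,0\}$ for $\eta\ge0$.

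Take $\eta=c_{k_+}(\varepsilon)-c_{k_-}(\varepsilon)$, and note that $c_{k_+}-c_{k_-}$ is nondecreasing. The shift by $(\eta,-\eta)$ then turns potentials feasible for $\mathrm{ET}_{k_+}$ into potentials feasible for $\mathrm{ET}_{k_-}$. It lowers the objective by $\eta(|\mu_0|+|\mu_1|)$. ∎

### A.5 Proof of Proposition 5.2

**The expansion.** Let $\dot l/l=H'(\alpha)$ with $\theta(l)=1$, and use the time variable $s=\int_0^tdt'/l$. The product $lH(\alpha)$ is constant, so $\alpha=(1-s)a+s\Phi_1(a)$.

In (14), put $y=l(\phi^p-\alpha)\ge0$, $q=lp$ and $d=\sqrt{2\xi}$. Then $\int q\,ds=d$, $y(0)=0$, and $dy/ds=q^2/2-B(s,y)$, where
$$B(s,y)=l^2\big[H(\alpha+y/l)-H(\alpha)-H'(\alpha)y/l\big]\ge0.$$
As $y\to0$, we have $B=\frac12(H''(\alpha)+o(1))y^2$.

The control $q\equiv d$ gives $y(1)\le\xi$, so we consider only controls with this property. Backward comparison with $z'=-B(s,z)$ gives $y=O(\xi)$. Consequently
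$$\tfrac12\int(q-d)^2\,ds=y(1)-\xi+\int B\,ds=O(\xi^2),$$
and so $y(s)=\xi s+O(\xi^{3/2})$. Substituting this into the same identity gives
$$\inf y(1)=\xi-\frac{\xi^2}2\int_0^1s^2H''(\alpha)\,ds+o(\xi^2).$$

Let $z'=-B(s,z)$ with $z(1)=\inf y(1)$. Then
$$V(h)-U(a)=\int_0^1z\,ds=z(1)+\frac{\xi^2}2\int_0^1sH''(\alpha)\,ds+o(\xi^2).$$
This is (7). All estimates are locally uniform in $a$.

**Rigidity.** Quadratic penalties have constant $K$. Conversely, suppose $K\equiv k$, so that $k=H''(0)>0$.

Let $J$ be a component of $\{H\ne0\}$. One of its endpoints is a zero of $H$. Parametrize $J$ by a solution $f:(-\infty,T)\to J$ of $\dot f=\pm H(f)$, with the sign chosen so that $f(-\infty)$ is this zero. Put $a=f(t)$ and $b=f(t-1)$. One of these points is the image of the other under $\Phi_1$.

Define $E(\phi)=H(\phi)-k\phi^2/2-\ell_t(\phi)$, where the affine function $\ell_t$ makes $E(a)=E(b)=0$. After two integrations by parts, the condition $K=k$ reads
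$$\int_b^aE\,d\phi=0.$$
The function $L=\partial_tE$ is affine in $\phi$. Differentiating the three conditions on $E$ in $t$ gives
$$L(a)=\mp H(a)E'(a),\qquad L(b)=\mp H(b)E'(b),\qquad L(a)=-L(b).\tag{17}$$

Consider $\mathcal E(t)=\int_b^a(HE'^2+kE^2)\,d\phi$. Its derivative is
$$\dot{\mathcal E}=\pm\big(L(a)^2-L(b)^2\big)+2L'\int_b^aHE'\,d\phi+2k\int_b^aEL\,d\phi.$$
The first term vanishes by (17). The other two cancel, because
$$\int HE'=-\int H'E=-k\int\phi E,\qquad\int EL=L'\int\phi E.$$
Since $\mathcal E\to0$ as $t\to-\infty$, we conclude that $\mathcal E\equiv0$.

On the interval between $a$ and $b$, the function $H$ has constant sign and $\int d\phi/|H|=1$. By Cauchy–Schwarz,
$$\sup E^2\le\int|H|E'^2=k\int E^2\le k|a-b|\sup E^2.$$
So $E$ vanishes on this interval for all $t$ up to some $t_0$. Hence $H=k\phi^2/2+\ell_*$ on $f((-\infty,t_0])$, for one affine function $\ell_*$.

We now propagate this identity. For $t\in[t_0,t_0+1]$ with $t<T$, the point $b$ lies in the known region. Thus $\sigma(t):=\ell_*'-\ell_t'$ equals $E'(b)$, and (17) gives
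$$\dot\sigma=L'=\pm\frac{2H(b)}{a-b}\,\sigma,\qquad\sigma(t_0)=0.$$
So $\sigma\equiv0$. Then $E(b)=0$ gives $\ell_t=\ell_*$, and $E(a)=0$ extends the identity to $f(t)$. By induction, $H''=k$ on $J$.

Since $H$ has at most two zeros, $H''\equiv k$, and $\Psi$ is quadratic. ∎

### A.6 Proof of Theorem 5.3

Suppose that along a sequence $\xi=\varepsilon^2/2\to0$ there are models with error $\eta=o(\xi^2)$ on pairs of Diracs.

By Proposition 5.2, the positive continuous function $\hat K=K\circ U^{-1}/12$ is not constant. Choose compact intervals $J_1,J_2\subset U(I_0)$ of equal length $2\ell$, and constants $k_1<k_2<k_3$, such that
$$\hat K<k_1\ \text{on }J_1,\qquad k_2<\hat K<k_3\ \text{on }J_2.$$
Fix an integer $M$ with $\ell\,(M(k_2-k_1)-k_3)>2$.

Put $\Gamma(y)=R_1(V^{-1}(y)-\eta)$ and $f(x)=-R_0(-U^{-1}(x)-\eta)$. The second line of (11), at distance zero, shows that both are finite on $U(I_0)=V(I_1)$. The function $\Gamma$ is nondecreasing.

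By (7) and (11), there is $\tau=o(\xi^2)$ such that, for $x$ near $J_1\cup J_2$ and $0\le\zeta\le\xi$,
$$\Gamma(x+\sigma-\tau)\le f(x)+c(\zeta)<\Gamma(x+\sigma+\tau),\qquad\sigma=\zeta+\hat K(x)\zeta^2.$$
Subtract the case $\zeta=0$, and write $\bar c(\zeta)=c(\zeta)-c(0)$:
$$\Gamma(x+\sigma-\tau)-\Gamma(x+\tau)<\bar c(\zeta)<\Gamma(x+\sigma+\tau)-\Gamma(x-\tau).$$

Now set $\zeta=\xi/M$. For small $\xi$, the increments of $\Gamma$ over subintervals obey the following bounds.

| Location | Length of step | Increment of $\Gamma$ |
|---|---|---|
| $J_1$ | $\xi+k_1\xi^2$ | $>\bar c(\xi)$ |
| $J_1$ | $\zeta$ | $<\bar c(\zeta)$ |
| $J_2$ | $\xi+k_2\xi^2$ | $<\bar c(\xi)$ |
| $J_2$ | $\zeta+k_3\zeta^2$ | $>\bar c(\zeta)$ |

In particular, $\bar c(\zeta)>0$. Let $N=\lfloor\ell/\xi\rfloor$. In $J_1$, cover $N$ consecutive long steps by $N_1$ short steps. In $J_2$, pack $N_2$ short steps into $N$ consecutive long steps. Here
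$$N_1=\Big\lceil\frac{N(\xi+k_1\xi^2)}\zeta\Big\rceil,\qquad N_2=\Big\lfloor\frac{N(\xi+k_2\xi^2)}{\zeta+k_3\zeta^2}\Big\rfloor.$$
Summing increments gives $N_2\bar c(\zeta)<N\bar c(\xi)<N_1\bar c(\zeta)$, so $N_2<N_1$. However,
$$N_2-N_1\ge\ell\,(M(k_2-k_1)-k_3)-2+o(1)>0.$$
This is a contradiction. ∎

### A.7 Proof of Theorem 5.4

By Proposition 5.2, there are $a^\pm\in I_0$ and $\bar k$ with $K(a^-)<\bar k<K(a^+)$. For small $\xi$, choose
$$x_1=y_1=0,\qquad\|x_2\|^2=\|y_2\|^2=2\xi,\qquad x_2\cdot y_2=\bar k\xi^2/6.$$
Then $\xi_{11}=0$, $\xi_{12}=\xi_{21}=\xi$ and $\xi_{22}=2\xi-\bar k\xi^2/6$.

Fix $a\in\{a^-,a^+\}$ and put $w_{ij}=\xi_{ij}+K(a)\xi_{ij}^2/12$. For $a_i=a+O(\xi)$, (7) gives $V(h(a_i,\xi_{ij}))=U(a_i)+w_{ij}+o(\xi^2)$. Moreover,
$$w_{11}+w_{22}-w_{12}-w_{21}=\tfrac16(K(a)-\bar k)\xi^2+o(\xi^2).\tag{18}$$

Take $a=a^-$. By (18), the interval $(w_{11}-w_{21},\,w_{12}-w_{22})$ is nonempty and has length of order $\xi^2$. Set $a_1=a$, and choose $a_2$ so that $U(a_2)-U(a_1)$ is its midpoint. Put $b_i=h(a_i,\xi_{ii})$. Then $b_j<h(a_i,\xi_{ij})$ for $i\ne j$, so these two pairs lie in the interior of $S_{\xi_{ij}}$.

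Let $n_i=1$, and let $m_i$ be a supergradient at $a_i$ of the concave function $h(\cdot,\xi_{ii})$. For small $\xi$ we have $m_i>0$, because this function converges locally uniformly to the strictly increasing $\Phi_1$.

By (2), the diagonal semi-coupling costs exactly $\sum_i(b_i-m_ia_i)$. In any semi-coupling, the pair $(i,j)$ costs at least $b_j\gamma^1_{ij}-a_i\gamma^0_{ij}$, and these terms sum to the same value. For $i\ne j$ the inequality is strict unless $\gamma^0_{ij}=\gamma^1_{ij}=0$, since $(a_i,b_j)$ is an interior point. The diagonal semi-coupling is therefore the unique optimum.

For $a=a^+$, the sign in (18) is reversed. The same argument, with $y_1$ and $y_2$ exchanged, gives the second choice of masses. ∎
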